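# Approximation Algorithms for One-Stage Chance-Constrained Covering with a Common Risk Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance-constrained covering problem asks for a cheapest solution that covers a random set of demands with probability at least ρ. Goyal and Ravi studied the version in which this constraint may not be violated at all. They showed that the one-stage problem reduces to weighted partial covering for independent demands, and is as hard as Dense k-Subgraph (DkS) for an arbitrary list of scenarios. We ask what happens when the demands are correlated through a single common cause.

In our model, a random factor takes one of l explicitly listed, ordered levels, and the demands are independent given the level. The probability of each demand may rise with the level, fall, or first fall and then rise. We show that the one-stage problem in this model still reduces to weighted partial covering, with no violation of the chance constraint. For every fixed ε > 0 we obtain polynomial-time ratios of 2+ε for vertex cover, 2+ε for connecting the demands to a root, and (4/3+ε)H(Δ) for set cover with sets of size at most Δ. The problem becomes DkS-hard if probabilities may first rise and then fall, or if there are two independent monotone factors.

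We also show that for general distributions, polynomially many queries to the cumulative probability cannot give a ratio o(n/log n) on n elements. This corrects a claim of Goyal and Ravi.

## 1 Introduction

Planning for every possible realization of the demands is expensive, and much of the expense is caused by unlikely realizations. A chance constraint lets the planner ignore realizations of total probability at most 1−ρ. Goyal and Ravi [10] showed that the difficulty of choosing what to ignore depends sharply on the distribution. If the demands are independent, taking logarithms makes the constraint linear and leaves a weighted partial covering problem. If the distribution is a list of scenarios, two demands per scenario already make the problem DkS-hard.

Many applications lie between these cases. Consider a utility that builds a backup network from a root to sites that may fail in a storm. A storm has a random severity, and each site has its own curve giving its failure probability at each severity. Failures are independent given the severity, but can be very strongly correlated overall. The utility wants a cheapest tree that reaches all failed sites with probability at least ρ. Such *one-factor models* are standard in statistics [11].

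If all curves are flat, the demands are independent. If all are steps from 0 to 1, the scenarios are nested. In general the curves cross. The value of covering a site then depends on the severities that the rest of the solution survives, and taking logarithms no longer helps. We ask whether this kind of correlation makes an exact chance constraint harder to approximate.

### 1.1 Previous Work

The reduction for independent demands appears in [10] and, for set cover, in Agrawal, Saberi and Ye [1]. Weighted partial covering has a 2-approximation for vertex cover [3] and a (4/3+ε)H(Δ)-approximation for set cover [13], where H is the harmonic number. Its unweighted tree version, k-MST, has a 2-approximation [9].

For correlated demands, Beraldi and Ruszczyński [4] and Saxena, Goyal and Lejeune [15] give exact methods without polynomial time bounds. Swamy [17] and Xie and Ahmed [18] give approximation algorithms for general classes of distributions, but they increase the permitted failure probability. In the one-factor model, treating the l levels separately meets the constraint exactly but loses a factor of l. We know of no earlier constant-factor reduction to partial covering for this model.

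We use several known ideas. Nikolova [14], among others, optimizes nonlinear objectives of a few linear forms by guessing a linearization at the optimum. Here there are l forms, and the task is to make the number of guesses polynomial. Enumerating guesses that have logarithmically long descriptions follows Chekuri and Khanna [7] and Chakrabarty and Swamy [6]. Guessing a few sets or vertices of the optimum follows [13] and Arora and Karakostas [2]. Our query lower bound combines a hidden-set argument, as in Svitkina and Fleischer [16], with Möbius inversion, which Chakrabarty and Huang [5] used for coverage functions.

### 1.2 Our Contributions

All results concern one-stage problems, and all algorithms meet the chance constraint exactly. Call a curve *valley-shaped* if it is non-increasing up to some level and non-decreasing from that level on. This includes monotone curves of either direction. Each demand may have its own turning point.

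1. Our main result is a reduction from the one-factor model with valley-shaped curves to weighted partial covering. The output consists of one partial cover and five small pieces of other partial covers. For every fixed ε > 0, this gives the ratios in Table 1 in polynomial time. For any covering problem whose weighted partial version has an α-approximation, it gives ratio (6+ε)α.

2. Two natural relaxations of the model are DkS-hard: single-peaked curves, and two independent monotone factors. Some loss in the reduction is also necessary unless P = NP.

3. Access to a strictly monotone cumulative probability does not suffice for a good approximation. With polynomially many queries the ratio is Ω(n/log n), so Theorem 4.3 of [10] does not hold as stated. For negatively associated demands, such access does give ratio (1+ε)⌈1/ρ⌉α, in time polynomial in the input and 1/ρ.

| Demand distribution | Vertex cover | Shortest path (rooted tree) | Set cover |
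|---|---|---|---|
| One factor, valley-shaped curves | 2+ε | 2+ε | (4/3+ε)H(Δ) |
| One factor, single-peaked curves | DkS-hard | DkS-hard | DkS-hard |
| Two independent factors, monotone | DkS-hard | DkS-hard | DkS-hard |
| General, cumulative probability queries | Ω(n/log n) | Ω(n/log n) | Ω(n/log n) |

Table 1: Main results for one-stage problems with an exact chance constraint

The model contains ordinary vertex cover, so the constant 2 for that problem is optimal under the Unique Games Conjecture [12].

**Outline.** Section 2 defines the problems and proves the lower bounds. Section 3 presents the reduction. Section 4 applies it to the individual problems and treats negatively associated demands.

## 2 Hardness of Approximation

**Problem Definition.** We are given a universe U of n elements and a collection of items with non-negative rational costs. A solution is a set of items. It covers a subset of U, and adding items never uncovers an element.

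In set cover the items are sets. In vertex cover the items are vertices and the elements are edges. In the shortest path problem the items are edges, and a vertex is covered if it is connected to a given root.

For a random demand set A ⊆ U, let F(E) = Pr[A ⊆ E] be the *cumulative probability*. Given ρ, we seek a cheapest solution whose covered set E has F(E) ≥ ρ. Its cost is denoted OPT. In *weighted partial covering*, the constraint is instead w(E) ≥ q, for given weights w ≥ 0 and target q. Throughout, a function on elements is extended to sets by summation.

In the *one-factor model*, level t ∈ {1,…,l} occurs with probability π_t > 0. Given t, each element e occurs independently with probability p_e(t). All these numbers are rationals listed in the input. Thus

$$F(E)=\sum_{t=1}^l P_t(E),\qquad P_t(E)=\pi_t\prod_{e\notin E}\bigl(1-p_e(t)\bigr).$$

We first show that some structure in the distribution is needed.

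**Theorem 2.1** *Fix ρ ∈ (0,1). A randomized algorithm that accesses the distribution only through polynomially many exact queries to F, and succeeds with probability at least 1/2, has ratio Ω(n/log n). This holds even if F is strictly monotone, the sets are the singletons with unit costs, and one singleton scenario has probability ρ/2.*

**Proof:** Suppose there are at most Q queries. Let s = ⌈log₂(10Q+10)⌉, and take n large enough that s+1 ≤ n/2. Call a set *small* if it has at most n/2 elements, and *large* otherwise.

Fix e₀ ∈ U and let δ = ρ(1−ρ)4^{−n}. Define a distribution by giving

- probability ρ/2 − δ to ∅ and ρ/2 to {e₀},
- probability δ2^{−n} to every other small set, and
- equal shares of the remainder to the large sets.

The small sets have total probability less than ρ, so each large set has probability at least (1−ρ)2^{−n}. Let F₀ be the cumulative probability of this distribution.

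For a set S of size s, let g_S(E) = 1 if E is small and contains S, and g_S(E) = 0 otherwise. We claim that F_S = F₀ + δg_S is also a cumulative probability. By Möbius inversion, the perturbation changes the mass of a set A by

$$\delta\sum_{E\subseteq A}(-1)^{|A\setminus E|}g_S(E).$$

This is δ for A = S and zero for every other small set. For large sets its absolute value is at most δ2ⁿ < (1−ρ)2^{−n}. The changes sum to δg_S(U) = 0. Hence F_S comes from a distribution in which every set has positive probability, and it is strictly monotone. Since F_S(S ∪ {e₀}) ≥ ρ, we have OPT ≤ s+1.

Choose S uniformly at random. Fix the algorithm's random bits and run it on F₀. Any fixed small set contains S with probability at most 2^{−s}. So with probability at least 0.9, g_S vanishes on all Q queries and on the output. In that case the run on F_S is identical, and its output is either infeasible or costs more than n/2. By averaging, this happens with probability at least 0.9 for some fixed S. ∎

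These instances can also be written as vertex cover on a matching, or as the shortest path problem on a star.

Theorem 4.3 of [10] asserts a ratio O(log(ρ/p_max)), where p_max is the largest probability of a scenario that is one of the available sets. On these instances that would be a constant. The averaging step in its proof needs F to have diminishing returns, whereas a cumulative probability has increasing returns. The other results of [10] do not depend on that theorem.

As in [10], DkS denotes the minimization problem of finding the fewest vertices that induce at least k edges. The next reduction adapts theirs.

**Theorem 2.2** *The set cover, vertex cover and shortest path problems are at least as hard to approximate as DkS in each of the following models.*

1. *There is one factor, and each curve is non-decreasing and then non-increasing.*
2. *There are two independent uniform factors, and each demand probability is non-decreasing in both.*

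**Proof:** Let the graph have edges f₁,…,f_l, where l ≥ k. Create an element (v,f) for each edge f and endpoint v of f. For each vertex v, create a unit-cost set containing the elements (v,·).

For vertex cover, represent these elements by pendant edges at v and give all vertices unit cost. For shortest path, attach them to v by zero-cost edges and join v to the root at unit cost.

For the first model, take l equally likely levels. At level t, exactly the two elements of f_t occur. Set ρ = k/l.

For the second model, let (i,j) be uniform on {1,…,l}². Nothing occurs if i+j ≤ l. The two elements of f_i occur if i+j = l+1. All elements occur if i+j > l+1. Set ρ = (l(l−1)/2 + k)/l².

In both cases, a set of graph vertices is feasible exactly when it induces at least k edges. ∎

With unit-cost singletons and independent demands, sorting gives an optimal solution. The following theorem therefore rules out a lossless reduction unless P = NP.

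**Theorem 2.3** *The one-factor problem with non-decreasing curves is NP-hard, even for unit-cost singletons.*

**Proof:** Clique is NP-hard in regular graphs, by complementing the independent set problem in cubic graphs [8]. Take a d-regular graph on vertex set U with edges f₁,…,f_l. We may assume that the clique size k satisfies k < n and k(k−1)/2 ≤ l.

Let 1−p_v(t) be 2^{−t−1} if v ∈ f_t and 2^{−t} otherwise. These curves are non-decreasing. Let π_t = 2^{t(n−k)}/N, where N normalizes the sum. If |E| = k and E induces m(E) edges, then

$$F(E)=\frac1N\sum_t 2^{-|f_t\setminus E|}=\frac{l+dk+m(E)}{4N}.$$

For ρ = (l + dk + k(k−1)/2)/(4N), we have OPT ≤ k exactly when the graph has a k-clique. ∎

## 3 One-Factor Model: Reduction to Weighted Partial Covering

Fix a set E\* ⊆ U, unknown to the algorithm. In the applications it is the set covered by an optimal solution.

A *(β,γ,K)-routine for E\** takes rational weights w ≥ 0 and returns

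- a set T with w(T) ≥ w(E\*), together with a solution of cost at most β covering T, and
- K subsets of T, called *pieces*, whose union is T.

Each piece comes with items of cost at most γ. Adding these items to any solution returned by the routine, for any weights, must cover the piece. Section 4 constructs routines in which γ decreases in proportion to 1/K.

**Theorem 3.1** *Consider the one-factor model with valley-shaped curves. Given a (β,γ,K)-routine for E\*, we can find a solution of cost at most β+5γ that covers a set E with F(E) ≥ F(E\*). The running time and the number of calls are at most* $(2l)^{O(K^7)}$ *times a polynomial in the input size.*

If we knew the numbers P_t(E\*), one call with suitable weights would suffice. To estimate them, we solve the problem at each single level. Where the answer is close to E\*, it gives an estimate. Where it is far from E\*, one of its pieces substantially improves E\*, and this improvement pays for a cruder estimate. Monotonicity extends each conclusion from one level to a whole range of levels.

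**Preprocessing.** We may assume that p_e(t) < 1 throughout. Indeed, let D be the product of all denominators in the input, and replace every p_e(t) equal to 1 by 1−1/(2D). This preserves the shapes of the curves and raises each F(E) by at most 1/(2D). Originally ρ and all F(E) were multiples of 1/D, so the feasible sets do not change. For the same reason, an inequality F(E) ≥ F(E\*) after the change also holds before it.

Let λ_t(e) = −ln(1−p_e(t)). Write

$$\lambda_t(e)=\lambda^{\uparrow}_t(e)+\lambda^{\downarrow}_t(e),$$

where the first term equals λ_t(e) from the turning point of e onward and is zero before it. Both terms are non-negative. The first is non-decreasing in t and the second is non-increasing. For X,Y ⊆ U, define the positive rational number

$$\mu_t(X,Y)=\pi_t\exp\bigl(-\lambda^{\uparrow}_t(U\setminus X)-\lambda^{\downarrow}_t(U\setminus Y)\bigr).$$

Since P_t(E) = μ_t(E,E), we have

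$$\ln\frac{P_t(E)}{\mu_t(X,Y)}=\lambda^{\uparrow}_t(E\setminus X)-\lambda^{\uparrow}_t(X\setminus E)+\lambda^{\downarrow}_t(E\setminus Y)-\lambda^{\downarrow}_t(Y\setminus E).\tag{1}$$

### 3.1 Linearizing the Constraint

**Lemma 3.2** *Let E° ⊆ U, let 0 ≤ ν_t ≤ P_t(E°) for all t, and put W(e) = Σ_t ν_t λ_t(e). If W(E) ≥ W(E°), then F(E) ≥ Σ_t ν_t.*

**Proof:** Let y_t = λ_t(E) − λ_t(E°). Then

$$F(E)=\sum_t P_t(E^\circ)e^{y_t}\ \ge\ \sum_t\nu_te^{y_t}\ \ge\ \sum_t\nu_t(1+y_t)=\sum_t\nu_t+W(E)-W(E^\circ).\qquad∎$$

We will know W only approximately. The next lemma gives an exact comparison in spite of this.

**Lemma 3.3** *Given Z ⊆ U, rational weights w ≥ 0 and an integer j ≥ 0, put E° = E\* ∪ Z. With j+1 calls we can find a set E, consisting of Z, one returned set and j pieces, such that*

$$w(E\setminus E^\circ)\ \ge\ (1+j/K)\,w(E^\circ\setminus E).$$

*Consequently, W(E) ≥ W(E°) for every W such that aw ≤ W ≤ (1+j/K)aw for some a > 0.*

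**Proof:** Call the routine with w set to zero on Z, and add the returned set to Z. The result has weight at least w(E°).

Now repeat the following j times. Set the weights of the current set to zero, call the routine, and add the piece that is heaviest under these weights. The current set contains Z and is contained in the final set E. So each piece adds weight at least w(E°∖E)/K, and

$$w(E\setminus E^\circ)-w(E^\circ\setminus E)=w(E)-w(E^\circ)\ \ge\ (j/K)\,w(E^\circ\setminus E).$$

Finally, W(E∖E°) ≥ a·w(E∖E°) ≥ a(1+j/K)·w(E°∖E) ≥ W(E°∖E). ∎

### 3.2 Locating the Optimum

For each level t, call the routine with rational weights between $\lambda_t^\uparrow/2$ and $\lambda_t^\uparrow$, and let $T_t^\uparrow$ be the returned set. Define $T_t^\downarrow$ in the same way. We call these the *initial calls*. The guarantee of the routine gives $\lambda_t^\uparrow(E^*\setminus T_t^\uparrow)\le 2\lambda_t^\uparrow(T_t^\uparrow\setminus E^*)$. Writing △ for symmetric difference, we get

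$$\lambda_t^\uparrow(T_t^\uparrow\,\triangle\,E^*)\le 3\,\lambda_t^\uparrow(T_t^\uparrow\setminus E^*),\tag{2}$$

and likewise for ↓.

**Lemma 3.4** *For every x > 0 there are a possibly empty interval I of levels, two sets X and Y returned by the initial calls, and a union Z of at most two pieces from the initial calls, such that*

1. *for t ∈ I, both* $\lambda_t^\uparrow(X\triangle E^*)$ *and* $\lambda_t^\downarrow(Y\triangle E^*)$ *are at most 3Kx;*
2. *for t ∉ I, we have* $P_t(E^*\cup Z)\ge e^{x}P_t(E^*)$.

**Proof:** Let b be the first level with $\lambda_b^\uparrow(T_b^\uparrow\setminus E^*)>Kx$, or b = l+1 if there is none.

If b ≤ l, some piece $Z^\uparrow$ of $T_b^\uparrow$ has $\lambda_b^\uparrow(Z^\uparrow\setminus E^*)>x$. By monotonicity, $\lambda_t(Z^\uparrow\setminus E^*)>x$ for all t ≥ b.

If b > 1, put $X=T_{b-1}^\uparrow$. By (2) and monotonicity, $\lambda_t^\uparrow(X\triangle E^*)\le 3Kx$ for all t < b.

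Symmetrically, let a be the last level with $\lambda_a^\downarrow(T_a^\downarrow\setminus E^*)>Kx$, or a = 0 if there is none. We obtain a piece $Z^\downarrow$ for the levels t ≤ a, and the set $Y=T_{a+1}^\downarrow$ for the levels t > a.

Let I = {t : a < t < b}, and let Z be the union of those of the two pieces that exist. If X or Y is undefined, then I is empty and any choice works. The second claim follows from $P_t(E^*\cup Z)=P_t(E^*)\exp\lambda_t(Z\setminus E^*)$. ∎

### 3.3 Guessing a Function of Bounded Variation

The *variation* of a function on an ordered set is the sum of the absolute differences between consecutive values. We will need to guess a function whose variation is O(K log 2l). Guessing its breakpoints separately would take quasi-polynomial time. We instead describe each breakpoint relative to the previous one.

**Lemma 3.5** *Let μ_t be positive rationals indexed by a finite ordered set, let V ≥ 1 be an integer, and let η ∈ (0,1] be rational. In time* $2^{O(V/\eta^3)}$ *times a polynomial in the input size, we can list non-negative rational vectors with the following property. For every G with |G| ≤ V and variation at most V, some listed h satisfies*

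$$h_t\le\mu_te^{G(t)}\ \text{ for all }t,\qquad \sum_t h_t\ge e^{-\eta}\sum_t\mu_te^{G(t)}.$$

**Proof:** Scale so that Σμ_t = 1. Represent the indices by consecutive half-open subintervals of [0,1) with lengths μ_t, and view G as a step function. Let

$$M=\int_0^1e^G,\qquad \delta=\eta/10,\qquad m=\lceil V/\delta^2\rceil.$$

Partition [0,1) into consecutive half-open intervals I₁,…,I_m, on each of which e^G has integral M/m. Let x_i be the length of I_i. Call I_i *good* if the values of G on it differ by at most δ. At most V/δ ≤ δm intervals are not good.

The average of e^G on I_i is M/(mx_i). Hence |ln(x_i/x_{i+1})| is at most the variation of G on I_i ∪ I_{i+1}. Using also |G| ≤ V, we obtain

$$\sum_{i<m}\bigl|\ln(x_i/x_{i+1})\bigr|\le 2V,\qquad e^{-2V}/m\le x_1\le 1.\tag{3}$$

*Describing the intervals.* Let s_i be the integer power of two in (δx_i/2, δx_i]. Consider a pointer at position y = 0 with step size s = 1. It obeys four commands: double s, halve s, advance by s, and mark the current position.

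We process the intervals in order. On starting I_i = [a,b), we maintain y ≤ a < y+s.

1. Change s to s_i by doubling or halving. Doubling preserves the invariant. After each halving, at most one advance restores it.
2. Advance once, and mark the position if I_i is good.
3. Advance as long as the pointer does not pass b, and mark again if I_i is good.

The third step uses at most 2/δ advances and establishes the invariant for the next interval. For good i, the two marks delimit an interval J_i ⊆ I_i with |J_i| ≥ (1−2δ)x_i. By (3), the total number of commands is O(V + m/δ) = O(V/η³).

*Defining h.* Let M′ be an integer power of 1−δ with (1−δ)M ≤ M′ ≤ M. There are O(V/δ) possibilities for M′. On a good interval I_i,

$$e^G\ \ge\ e^{-\delta}\frac{M}{mx_i}\ \ge\ \frac{(1-3\delta)M'}{m|J_i|}.$$

Take the function that equals the right-hand side on each good J_i and is zero elsewhere. Let h_t be its integral over the interval representing t. Then h_t ≤ μ_t e^{G(t)}, and

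$$\sum_th_t\ge(1-\delta)^2(1-3\delta)M\ge(1-\eta/2)M\ge e^{-\eta}M.$$

The vector h is determined by the command string and M′. We enumerate both, discarding strings whose marks do not describe intervals of positive length in [0,1]. ∎

### 3.4 The Algorithm

Let η = 1/(26K²) and L = ⌈ln 2l⌉. Compute rationals $\tilde\lambda_t(e)$ between $e^{-\eta}\lambda_t(e)$ and $\lambda_t(e)$. Make the initial calls, and then try all possibilities for the guesses below.

1. Guess the data (I₁,X₁,Y₁,Z₁) of Lemma 3.4 for x = η, and the data (I₂,X₂,Y₂,Z₂) for x = L. Put Z = Z₁ ∪ Z₂.
2. For t ∈ I₁, set $\tilde\nu_t=\mu_t(X_1\cup Z,\,Y_1\cup Z)$.
3. On I₂∖I₁, guess $\tilde\nu$ from the list of Lemma 3.5, applied with μ_t = μ_t(X₂,Y₂) and V = 6KL.
4. If any levels remain, guess one of them, t°, and set $\tilde\nu_{t^\circ}$ to a guessed power of two between $P_{t^\circ}(\emptyset)/2$ and 1. Set $\tilde\nu_t=0$ on the others.
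5. Apply Lemma 3.3 with Z, with j = 1, and with $w(e)=\sum_t\tilde\nu_t\tilde\lambda_t(e)$.

Return the candidate E with the largest F(E).

**Proof of Theorem 3.1:** Every candidate consists of one returned set and at most five pieces, so it is covered at cost at most β+5γ. Steps 1 and 4 have polynomially many choices. Step 3 has $2^{O(KL/\eta^3)}=(2l)^{O(K^7)}$ choices.

Suppose that the guesses in Step 1 are correct, and put E° = E\* ∪ Z. We show that for suitable guesses in Steps 3 and 4 there is a vector ν with

$$0\le\nu_t\le P_t(E^\circ),\qquad \sum_t\nu_t\ge F(E^*),\qquad e^{-6K\eta}\tilde\nu_t\le\nu_t\le e^{6K\eta}\tilde\nu_t.\tag{4}$$

We treat the three classes of levels separately. In each class, the sum of ν_t will be at least the sum of P_t(E\*).

*Levels in I₁.* Set ν_t = P_t(E°), which is at least P_t(E\*). We have (X₁∪Z) △ E° ⊆ X₁ △ E\*, and similarly for Y₁. So (1) and Lemma 3.4 give $|\ln(\nu_t/\tilde\nu_t)|\le 6K\eta$.

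*Levels in I₂∖I₁.* Let G(t) = ln(P_t(E\*)/μ_t(X₂,Y₂)). By (1), G is a signed sum of four non-negative monotone functions. The two non-decreasing ones sum to at most 3KL at the top of I₂. The two non-increasing ones sum to at most 3KL at the bottom of I₂. Hence |G| and the variation of G are at most 6KL on I₂, and also on I₂∖I₁.

Choose $\tilde\nu=h$ as in Lemma 3.5, and set ν_t = e^η h_t. The sum of ν_t over this class is then at least the sum of P_t(E\*). Since t ∉ I₁, Lemma 3.4 gives ν_t ≤ e^η P_t(E\*) ≤ P_t(E°).

*Remaining levels.* Let t° maximize P_t(E\*) in this class. Since t° ∉ I₂, we have $P_{t^\circ}(E^\circ)\ge 2l\,P_{t^\circ}(E^*)$. Let $\nu_{t^\circ}=\tilde\nu_{t^\circ}$ be the largest power of two not exceeding $P_{t^\circ}(E^\circ)$, and let ν_t = 0 on the rest of the class. Then $\nu_{t^\circ}\ge l\,P_{t^\circ}(E^*)$, which is at least the sum of P_t(E\*) over the class.

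This proves (4). The weights W(e) = Σ_t ν_t λ_t(e) now satisfy

$$e^{-6K\eta}\,w\ \le\ W\ \le\ e^{(6K+1)\eta}\,w.$$

The ratio of the two factors is at most $e^{13K\eta}=e^{1/(2K)}\le 1+1/K$. So Lemma 3.3 gives W(E) ≥ W(E°), and Lemma 3.2 gives F(E) ≥ Σ_t ν_t ≥ F(E\*). ∎

The proof uses only that Z is known and contains Z₁ ∪ Z₂. It therefore extends to a mixture of d one-factor models with valley-shaped curves. Make the guesses separately for each component, let Z contain all the chosen pieces, and perform Step 5 once. The cost is at most β+(4d+1)γ, and the time is polynomial for fixed d and K.

## 4 Applications

In each application we guess some information about the optimum and construct a routine from it. We discard guesses for which the routine fails, and return the cheapest feasible solution found. Any subset cost can be guessed within a factor 1+ε by trying zero and polynomially many powers of 1+ε.

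We use the following observation. Suppose that weighted partial covering has an α-approximation and that E\* can be covered at cost at most B. Scale the weights to integers, and call a target *successful* if the algorithm returns a solution of cost at most αB. Every target up to w(E\*) is successful. Binary search finds a successful q such that q+1 is not successful, and then q ≥ w(E\*).

Taking the whole returned set as the only piece gives an (αB, αB, 1)-routine. Theorem 3.1 then yields the following.

**Corollary 4.1** *If the weighted partial version of a covering problem has a polynomial-time α-approximation, then for every fixed ε > 0 its one-factor version with valley-shaped curves has a polynomial-time (6+ε)α-approximation.*

For the three problems in Table 1, smaller pieces remove the factor 6.

### 4.1 Set Cover and Vertex Cover

We use two results on weighted partial set cover with arbitrary set costs and element weights. Bar-Yehuda [3] gives a 2-approximation when each element lies in at most two sets. Könemann, Parekh and Segev [13] give a (4/3+ε)H(Δ)-approximation, for any fixed ε > 0, when sets have size at most Δ. Both restrictions are preserved by deleting sets and elements.

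**Theorem 4.2** *In the one-factor model with valley-shaped curves, for every fixed ε > 0, there is a polynomial-time (2+ε)-approximation for vertex cover and a polynomial-time (4/3+ε)H(Δ)-approximation for set cover.*

**Proof:** Let α be the relevant partial covering ratio. If the optimum has at most K sets, find it by enumeration. Otherwise, guess the family 𝒢 of its K most expensive sets. Delete every other set that costs more than the cheapest member of 𝒢. The optimum survives, and each remaining set outside 𝒢 costs at most OPT/K. Guess B between OPT − c(𝒢) and 1+1/K times this value, where c(𝒢) is the cost of 𝒢.

The routine buys 𝒢 and applies the observation above, with budget B, to the elements that 𝒢 does not cover. It covers weight at least w(E\*), at cost at most β = (1+1/K)α·OPT.

Distribute the chosen sets outside 𝒢 among K groups, always adding the next set to the currently cheapest group. Each group costs at most αB/K + OPT/K ≤ 3α·OPT/K. A piece consists of the elements covered by 𝒢 and one group. Every returned solution contains 𝒢, so we may take γ = 3α·OPT/K.

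Theorem 3.1 gives a feasible solution of cost at most (1+16/K)α·OPT. Take K = O(1/ε). ∎

### 4.2 Shortest Path Problem

Here we let U be the whole vertex set, giving probability zero to vertices that are never demanded. Garg [9] gives a 2-approximation for finding a cheapest tree with at least k vertices.

His result also applies to finding a tree of weight at least q, when the vertex weights w′ are polynomially bounded integers. Attach (n+1)w′(u) zero-cost leaves to each vertex u, and ask for (n+1)q vertices.

**Theorem 4.3** *In the one-factor model with valley-shaped curves, for every fixed ε > 0, there is a polynomial-time (2+ε)-approximation for the shortest path problem.*

**Proof:** Let E\* be the vertex set of an optimal tree, and guess B between OPT and (1+1/K)OPT. Cut an Euler tour of the doubled tree into K arcs of equal length. Let R consist of the root and one vertex from each arc that contains a vertex. Guess R, and let U′ be the set of vertices within distance 2B/K of R. Then R ⊆ E\* ⊆ U′.

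*The routine.* Given w, order U′ by non-increasing weight. Let v be the first vertex not in E\*. Call the vertices of R and the predecessors of v *forced*. If v does not exist, all of U′ is forced. In either case, every forced vertex lies in E\*.

Give forced vertices the weight w′ = n²+1. If v exists and w(v) > 0, give each unforced vertex u after v the weight w′(u) = ⌊n·w(u)/w(v)⌋ ≤ n. All other vertices get weight zero.

Run Garg's algorithm with target w′(E\*). The resulting tree costs at most 2B. It contains every forced vertex, since the unforced weights sum to at most n². Rounding loses at most w(v)/n per unforced vertex of E\*, so the tree's vertices in U′ have w-weight at least w(E\*) − w(v). Connecting v to R, at cost at most 2B/K, makes up this loss. If v is already in the tree, the loss is made up as well, because w′(v) = 0 and the bound did not count v. If v does not exist, there is no loss.

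The routine tries all choices of v and all targets. Among the resulting trees that contain R and cost at most β = 2B + 2B/K, it returns one whose vertex set in U′ is heaviest. Let T be that set. We have shown that w(T) ≥ w(E\*).

*The pieces.* Cut an Euler tour of the doubled returned tree into K equal arcs. The vertices of T on one arc form a piece. They are spanned by a walk of length at most 2β/K ≤ 8B/K. A non-empty piece can be joined to R at cost at most 2B/K, and R lies in every returned tree. So we may take γ = 10B/K.

Theorem 3.1 gives a feasible solution of cost at most (2+52/K)B. Take K = O(1/ε). ∎

### 4.3 Negatively Associated Demands

Lemma 3.3 also identifies a class of distributions for which queries to F do suffice. Let p(e) = Pr[e ∈ A], and suppose that

$$\Pr[e\in A,\ A\cap S=\emptyset]\ \ge\ p(e)\,\Pr[A\cap S=\emptyset]\qquad\text{for all }S\subseteq U,\ e\notin S.\tag{5}$$

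Negatively associated demands satisfy (5).

**Theorem 4.4** *Suppose that (5) holds, that F can be evaluated exactly in polynomial time, and that weighted partial covering has a polynomial-time α-approximation. For every fixed ε > 0 there is a (1+ε)⌈1/ρ⌉α-approximation that runs in time polynomial in the input size and 1/ρ.*

**Proof:** Compute p(e) = 1 − F(U∖{e}) for each e, and guess B between OPT and (1+ε)OPT. Apply Lemma 3.3 to the (αB, αB, 1)-routine with Z = ∅, w = p and j = ⌈1/ρ⌉−1. This covers a set E at cost at most ⌈1/ρ⌉αB, with ρ·p(E∖E\*) ≥ p(E\*∖E).

The union bound gives F(E∪E\*) − F(E) ≤ p(E\*∖E). On the other hand, (5) gives

$$F(E\cup E^*)-F(E^*)\ \ge\sum_{e\in E\setminus E^*}\Pr\bigl[A\setminus E^*=\{e\}\bigr]\ \ge\sum_{e\in E\setminus E^*}p(e)\,F(E^*\cup\{e\})\ \ge\ \rho\,p(E\setminus E^*).$$

Together these inequalities give F(E) ≥ F(E\*) ≥ ρ. ∎

## References

[1] S. Agrawal, A. Saberi and Y. Ye. Stochastic combinatorial optimization under probabilistic constraints. arXiv:0809.0460, 2008.

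[2] S. Arora and G. Karakostas. A 2+ε approximation algorithm for the k-MST problem. *Mathematical Programming*, 107(3):491–504, 2006.

[3] R. Bar-Yehuda. Using homogeneous weights for approximating the partial cover problem. *Journal of Algorithms*, 39(2):137–144, 2001.

[4] P. Beraldi and A. Ruszczyński. The probabilistic set-covering problem. *Operations Research*, 50(6), 2002.

[5] D. Chakrabarty and Z. Huang. Testing coverage functions. In *ICALP*, 2012.

[6] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[7] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35(3), 2005.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *STOC*, pages 396–402, 2005.

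[10] V. Goyal and R. Ravi. Approximation algorithms for robust covering problems with chance constraints. Manuscript, Tepper School of Business, Carnegie Mellon University.

[11] P. W. Holland and P. R. Rosenbaum. Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics*, 14(4), 1986.

[12] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *Journal of Computer and System Sciences*, 74(3), 2008.

[13] J. Könemann, O. Parekh and D. Segev. A unified approach to approximating partial covering problems. In *ESA*, pages 468–479, 2006.

[14] E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *APPROX*, 2010.

[15] A. Saxena, V. Goyal and M. A. Lejeune. MIP reformulations of the probabilistic set covering problem. *Mathematical Programming*, 121(1), 2010.

[16] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

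[17] C. Swamy. Risk-averse stochastic optimization: probabilistically-constrained models and algorithms for black-box distributions. In *SODA*, 2011.

[18] W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68(2), 2020.
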